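\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TT}{\widetilde{\mathcal{T}}}
\newcommand{\nm}[1]{\lVert #1\rVert_\infty}

\begin{document}
\title{A Short Proof of the Error Bounds of Smoothing Policy Iteration for Zero-sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothing policy iteration (SPI), due to Ren \emph{et al.}, solves zero-sum Markov games (MGs) with a weighted LogSumExp (WLSE) function in place of the adversary's maximum. Its accuracy guarantee was obtained by estimating the WLSE function, bounding the error of one policy evaluation, and passing that error through the propagation theorem for approximate policy iteration. In this paper, we give a short, self-contained proof that needs no error propagation. After policy improvement, all actions used by the adversary are tied, so the smoothing is exact at the current value. Hence any value to which SPI converges is exactly the value of the game, for every smoothing factor. The contraction property and the evaluation bound each follow in a few lines from one normalization identity. For runs that do not converge, a few more lines give the original bound improved by a factor of $1-\gamma$, where $\gamma$ is the discount factor. Two examples show that SPI can cycle, and that the evaluation bound requires the weight of the worst-case actions: with the largest weight, as originally printed, it is false.
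\end{abstract}

\begin{IEEEkeywords}
Error bound, LogSumExp, Policy iteration, Stochastic game.
\end{IEEEkeywords}

\section{Introduction}

Zero-sum Markov games (MGs) model reinforcement learning against an opponent \cite{shapley,littman}. A protagonist minimizes a discounted sum of rewards, an adversary maximizes it, and the equilibrium value solves a minimax Bellman equation. Value iteration solves this equation by repeating the Bellman update. Policy iteration alternates policy evaluation (PEV) with policy improvement (PIM), and its variants differ in how PEV treats the adversary.

Naive policy iteration (NPI) \cite{pai} holds both policies fixed during PEV. Its limit, when there is one, is the equilibrium value, but van der Wal showed that it can cycle \cite{wal}. Badger \emph{et al.} recently showed that a well-known line-search repair can fail too, and gave a convergent alternative \cite{badger}.

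Asynchronous policy iteration (API) \cite{hk} evaluates the protagonist against a best response. It converges, but its PEV is expensive and is often approximated. If each evaluation has error at most $\epsilon$, the asymptotic policy loss is at most $2\gamma\epsilon/(1-\gamma)^2$. This propagation theorem is proved in \cite{bt} for one player and in \cite{patek,perolat} for games. Munos \cite{munos} and Ho \emph{et al.} \cite{ho} gave versions based on Bellman residuals, for ordinary and robust decision processes respectively.

Ren \emph{et al.} \cite{ren} proposed smoothing policy iteration (SPI), whose PEV uses a weighted LogSumExp (WLSE) function with the adversarial policy as its weights. They show that the smoothing operator contracts, bound the error of PEV, and invoke the propagation theorem to reach their main guarantee, a bound on the distance from the output of SPI to the equilibrium value. The first two steps have counterparts in regularized dynamic programming \cite{asadi,nachum,geist,wolter}. The shortest treatments we know first establish that WLSE is monotone, commutes with constant shifts and is close to the maximum. They then apply Blackwell's criterion \cite{blackwell} and compare fixed points.

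This route treats the smoothing as an error committed in every round. However, the weights in SPI come from an equilibrium, at which the adversary is indifferent among the actions it uses. Our proof rests on this fact. The contributions are as follows.

1) We prove the main guarantee of \cite{ren} with zero on its right-hand side (Theorem~\ref{thm:spi}). The proof uses neither an error estimate for WLSE, nor the PEV bound, nor the propagation theorem. This is the principal simplification.

2) We read both theorems of \cite{ren} on PEV directly from one identity, without auxiliary lemmas on WLSE (Theorems~\ref{thm:con} and \ref{thm:pev}). Our proof of the PEV bound also applies to the improved policy. It therefore covers runs that do not converge, with a better constant (Corollary~\ref{cor:all}).

3) We show by examples that the weight in the PEV bound of \cite{ren} needs a correction, and that convergence of SPI cannot be asserted unconditionally.

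Several ingredients are borrowed. The identity is the usual normalization of a softmax policy \cite{nachum,wolter}, and arguing at an extremal state is the standard discrete maximum principle. The adversary's indifference is complementary slackness, which \cite[Sec.~III-B]{ren} records to motivate its weights but does not use in its error bounds. Once the smoothing is known to be exact, the limit is identified as for NPI. The recursion in Corollary~\ref{cor:all} is a one-sided form of those in \cite{bt,munos,ho}. We have not found the exactness of SPI in earlier work.

\section{Preliminary}

This section fixes the notation and states the results to be proved.

\subsection{Zero-sum Markov games}

As in the analysis of \cite{ren}, the setting is tabular. The states $s$, protagonist actions $a$ and adversarial actions $u$ range over finite sets. The game has transition probabilities $p$, rewards $r$ and discount factor $\gamma\in[0,1)$. The protagonist and the adversary use stochastic policies $\pi(a|s)$ and $\mu(u|s)$. Inequalities between functions are pointwise.

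\begin{definition}[Bellman operators]
For a real function $V$ on the states, let
\[
Q^\pi_V(s,u)=\sum_{a,s'}\pi(a|s)\,p(s'|s,a,u)\big[r(s,a,u)+\gamma V(s')\big],
\]
\[
\T^\pi V(s)=\max_u Q^\pi_V(s,u),\qquad \T V(s)=\min_\pi \T^\pi V(s).
\]
\end{definition}

Averages, maxima and minima preserve inequalities and constant shifts. Thus, for every real $c$,
\begin{equation}\label{eq:shift}
V\le W+c\ \Longrightarrow\
\begin{cases}
Q^\pi_V\le Q^\pi_W+\gamma c,\\
\T^\pi V\le \T^\pi W+\gamma c,\\
\T V\le \T W+\gamma c.
\end{cases}
\end{equation}
Taking $c=\nm{V-W}$ shows that $\T^\pi$ and $\T$ are $\gamma$-contractions. Their fixed points are the worst-case value $v^\pi$ and the equilibrium value $v^*$ \cite{shapley}. We have $v^*\le v^\pi$: for $c=\max(v^*-v^\pi)$, \eqref{eq:shift} gives $v^*\le\T^\pi v^*\le v^\pi+\gamma c$, so $c\le\gamma c$ and $c\le0$.

\subsection{Smoothing Policy Iteration}

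\begin{definition}[Smoothing operator \cite{ren}]
For $\rho>0$, let
\begin{equation}\label{eq:smooth}
\TT^{\pi,\mu}V(s)=\frac1\rho\log\sum_u\mu(u|s)\exp\big\{\rho\,Q^\pi_V(s,u)\big\}.
\end{equation}
\end{definition}

Its fixed point, which exists by Theorem~\ref{thm:con}, is denoted by $v^\pi_\rho$, with the dependence on $\mu$ suppressed. SPI starts from any pair $(\pi_0,\mu_0)$. In round $k$, PEV computes the fixed point $v_k$ of $\TT_k=\TT^{\pi_k,\mu_k}$. At each state, PIM then takes as $(\pi_{k+1},\mu_{k+1})$ any solution of the matrix game $\min_\pi\max_\mu\sum_u\mu(u|s)Q^\pi_{v_k}(s,u)$. Since $\mu_{k+1}$ is a best response and $\pi_{k+1}$ is minimax,
\begin{equation}\label{eq:pim}
\sum_u\mu_{k+1}(u|s)\,Q^{\pi_{k+1}}_{v_k}(s,u)=\T^{\pi_{k+1}}v_k(s)=\T v_k(s).
\end{equation}
The output of SPI is $v^*_\rho=\lim_k v_k$, when this limit exists.

Theorem~1 of \cite{ren} states that $\TT^{\pi,\mu}$ is a $\gamma$-contraction. Theorem~2 there is the PEV bound
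\begin{equation}\label{eq:eps}
\nm{v^\pi-v^\pi_\rho}\le\epsilon:=\frac1{1-\gamma}\left\|\frac{\log\mu_m}{\rho}\right\|_\infty,
\end{equation}
and the resulting guarantee, Corollary~2 there, is
\begin{equation}\label{eq:target}
\nm{v^*_\rho-v^*}\le\frac{2\gamma}{(1-\gamma)^3}\left\|\frac{\log\mu_m}{\rho}\right\|_\infty=\frac{2\gamma\epsilon}{(1-\gamma)^2}.
\end{equation}

\begin{definition}[Worst-case weight]\label{def:weight}
The worst-case actions at $s$ are the maximizers of $Q^\pi_{v^\pi_\rho}(s,\cdot)$, and $\mu_m(s)$ is their total probability under $\mu(\cdot|s)$. If $\mu_m(s)=0$ for some $s$, then $\epsilon=\infty$.
\end{definition}

The proof of \eqref{eq:eps} in \cite{ren} relies on Lemma~1 of that paper, which concerns the weight of a maximizing entry. Definition~\ref{def:weight} keeps that meaning, and only strengthens the bound when there are ties. The printed theorem instead takes $\mu_m(s)=\max_u\mu(u|s)$, for which \eqref{eq:eps} is false (Section~\ref{sec:ex}). We prove \eqref{eq:eps} under Definition~\ref{def:weight}, and \eqref{eq:target} under either meaning.

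\section{Algorithm Analysis}

This section proves the three statements in the order above and then discusses the weights.

\subsection{Error bounds of Smoothing Policy Iteration}

Exponentiating \eqref{eq:smooth} gives, for all $V$ and $s$,
\begin{equation}\label{eq:one}
\boxed{\ \sum_u\mu(u|s)\exp\Big\{\rho\big[Q^\pi_V(s,u)-\TT^{\pi,\mu}V(s)\big]\Big\}=1.\ }
\end{equation}
Each of the three proofs inspects the exponents of this sum.

\begin{theorem}[$\gamma$-contraction]\label{thm:con}
For all $\pi,\mu,V$ and $W$,
\[
\nm{\TT^{\pi,\mu}V-\TT^{\pi,\mu}W}\le\gamma\nm{V-W}.
\]
\end{theorem}
\begin{proof}
Fix $s$. The sums \eqref{eq:one} for $V$ and $W$ are equal, so for some $u$ the exponent for $V$ is at least the exponent for $W$. Hence
\begin{align*}
\TT^{\pi,\mu}V(s)-\TT^{\pi,\mu}W(s)&\le Q^\pi_V(s,u)-Q^\pi_W(s,u)\\
&\le\gamma\nm{V-W}.
\end{align*}
Now exchange $V$ and $W$.
\end{proof}

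By Banach's theorem, iterating $\TT^{\pi,\mu}$ from any initial function converges to its unique fixed point $v^\pi_\rho$. The next theorem contains \eqref{eq:eps}. Its last sentence is needed only for Corollary~\ref{cor:all}.

\begin{theorem}[Accuracy of PEV]\label{thm:pev}
Write $w=v^\pi_\rho$. Then
\[
0\le v^\pi-w\le\epsilon.
\]
Moreover, $v^\sigma-w\le\epsilon$ for every protagonist policy $\sigma$ with $\T^\sigma w\le\T^\pi w$.
\end{theorem}
\begin{proof}
Take $V=w$ in \eqref{eq:one}. The largest exponent is $\rho[\T^\pi w(s)-w(s)]$, and it carries weight $\mu_m(s)$.

Let $v^\sigma-w$ attain its maximum $d$ at $s$, where $\sigma=\pi$ is allowed. By \eqref{eq:shift}, $w(s)+d=\T^\sigma v^\sigma(s)\le\T^\pi w(s)+\gamma d$. Hence \eqref{eq:one} gives
\[
1\ge\mu_m(s)\,e^{\rho(1-\gamma)d},\quad\text{so } d\le\epsilon.
\]

Let $v^\pi-w$ attain its minimum $b$ at $s$. By \eqref{eq:shift}, $w(s)+b=\T^\pi v^\pi(s)\ge\T^\pi w(s)+\gamma b$. Hence \eqref{eq:one} gives
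\[
1\le e^{\rho(1-\gamma)b},\quad\text{so } b\ge0.\qedhere
\]
\end{proof}

We now prove the main guarantee, without using Theorem~\ref{thm:pev}.

\begin{theorem}[Exactness of SPI]\label{thm:spi}
For every $\rho>0$, every run of SPI satisfies
\begin{equation}\label{eq:key}
\nm{v_{k+1}-v^*}\le\gamma\nm{v_{k+1}-v_k}+\gamma\nm{v_k-v^*}.
\end{equation}
Consequently any output satisfies $v^*_\rho=v^*$, and \eqref{eq:target} holds.
\end{theorem}
\begin{proof}
By \eqref{eq:pim}, the $\mu_{k+1}$-average of $Q^{\pi_{k+1}}_{v_k}(s,\cdot)$ equals its maximum $\T v_k(s)$. So every action of positive weight has the value $\T v_k(s)$. Their common exponent in \eqref{eq:one} must be zero, that is,
\[
\TT_{k+1}v_k=\T v_k.
\]
Therefore
\[
v_{k+1}-v^*=\big(\TT_{k+1}v_{k+1}-\TT_{k+1}v_k\big)+\big(\T v_k-\T v^*\big).
\]
Both operators are $\gamma$-contractions, which gives \eqref{eq:key}. If $v_k\to v^*_\rho$, then $\nm{v^*_\rho-v^*}\le\gamma\nm{v^*_\rho-v^*}$, so $v^*_\rho=v^*$.
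\end{proof}

This completes the proof of the three statements. With the triangle inequality, \eqref{eq:key} also certifies a run that is stopped early:
\[
\nm{v_{k+1}-v^*}\le\frac{2\gamma}{1-\gamma}\nm{v_{k+1}-v_k}.
\]

The propagation theorem cited in \cite{ren} bounds a limit superior, so \eqref{eq:target} may also be read as a claim about runs that do not converge. That claim holds for both the policies and the computed values, with $1-\gamma$ in place of $(1-\gamma)^2$.

\begin{corollary}[Arbitrary runs]\label{cor:all}
Suppose that, for all large $k$, the constant in \eqref{eq:eps} for $(\pi_k,\mu_k)$ is at most $\epsilon<\infty$. Then
\begin{align*}
\limsup_{k\to\infty}\nm{v^{\pi_k}-v^*}&\le\frac{\gamma\epsilon}{1-\gamma},\\
\limsup_{k\to\infty}\nm{v_k-v^*}&\le\frac{2\gamma\epsilon}{1-\gamma}.
\end{align*}
\end{corollary}
\begin{proof}
Let $k$ be large and put $\ell_k=\nm{v^{\pi_k}-v^*}$. Theorem~\ref{thm:pev} and $v^*\le v^{\pi_k}$ give
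\begin{equation}\label{eq:band}
v^*-\epsilon\le v_k\le v^*+\ell_k.
\end{equation}
For $\sigma=\pi_{k+1}$ we have $\T^\sigma v_k=\T v_k\le\T^{\pi_k}v_k$, so the same theorem gives $v^\sigma\le v_k+\epsilon$. Applying \eqref{eq:shift} twice,
\[
v^*\le v^\sigma=\T^\sigma v^\sigma\le\T v_k+\gamma\epsilon\le v^*+\gamma\ell_k+\gamma\epsilon.
\]
Thus $\ell_{k+1}\le\gamma(\ell_k+\epsilon)$, and iterating proves the first bound. By \eqref{eq:band}, both norms on the right of \eqref{eq:key} are at most $\epsilon+\max(\ell_k,\ell_{k+1})$. The limit superior of this quantity is at most $\epsilon/(1-\gamma)$, which proves the second bound.
\end{proof}

\subsection{The role of the weight function}

By Theorem~\ref{thm:spi}, neither $\rho$ nor the size of the weights affects the limit of a convergent run. They matter for a single evaluation and for runs that do not converge. For instance, if $\mu_m\ge\kappa>0$ in all late rounds, Corollary~\ref{cor:all} bounds the asymptotic error by $2\gamma|\log\kappa|/[\rho(1-\gamma)^2]$. This tends to zero as $\rho\to\infty$, provided that $\kappa$ does not depend on $\rho$.

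If a most probable action is a worst-case action at every state, then $\mu_m(s)\ge\max_u\mu(u|s)$, and Theorem~\ref{thm:pev} gives \eqref{eq:eps} exactly as printed in \cite{ren}. The proof there uses this condition implicitly.

The bound \eqref{eq:eps} also holds if the worst-case actions are defined through $v^\pi$ instead of $w=v^\pi_\rho$. Indeed, take $\sigma=\pi$ in the proof of Theorem~\ref{thm:pev}. At the state attaining $d$, every maximizer $u$ of $Q^\pi_{v^\pi}(s,\cdot)$ satisfies
\[
w(s)+d=Q^\pi_{v^\pi}(s,u)\le Q^\pi_w(s,u)+\gamma d,
\]
so its exponent in \eqref{eq:one} is again at least $\rho(1-\gamma)d$.

\section{Example verification}\label{sec:ex}

This section shows that Definition~\ref{def:weight} cannot be replaced by the printed definition, and that SPI need not have a limit. The proofs above do not depend on it.

\subsection{One-state MGs}

Take one state, one protagonist action, and two adversarial actions with rewards $0$ and $-R<0$. Give them weights $\eta$ and $1-\eta$, where $0<\eta<1/2$. Then $v^\pi=0$ and $\mu_m=\eta$. Solving the fixed-point equation of \eqref{eq:smooth} gives
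\[
v^\pi-v^\pi_\rho=\frac{-\log\big(\eta+(1-\eta)e^{-\rho R}\big)}{\rho(1-\gamma)},
\]
which tends to $|\log\eta|/[\rho(1-\gamma)]=\epsilon$ as $R\to\infty$. Hence Theorem~\ref{thm:pev} is sharp. The largest weight $1-\eta$ would give a strictly smaller bound, which is violated for large $R$.

\subsection{Two-state MGs}

Consider van der Wal's game \cite{wal}, as used in \cite[Sec.~IV-A]{ren}, with $\gamma=3/4$. The state $s_2$ is absorbing with zero reward. At $s_1$, the pairs $(a_1,u_1)$, $(a_2,u_1)$ and $(a_2,u_2)$ keep the state and pay $-3$, $-2$ and $-1$. The pair $(a_1,u_2)$ pays $-6$ and moves to $s_2$ with probability $2/3$. For $V(s_1)=x$ and $V(s_2)=0$, the matrix game at $s_1$ is
\[
M(x)=\bordermatrix{ & u_1 & u_2\cr
a_1 & -3+3x/4 & -6+x/4\cr
a_2 & -2+3x/4 & -1+3x/4\cr}.
\]

For $-10<x<-6$, its solution is $(a_1,u_2)$, and the evaluation of this pair is $-8=v^*(s_1)$ for every $\rho$. This is the zero error reported in \cite[Table~II]{ren}, where it is attributed to the adversarial policy being deterministic. By Theorem~\ref{thm:spi}, the limit is exact in every convergent run of every game, including games with mixed equilibria.

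Now start from $(a_1,u_1)$. With deterministic weights, \eqref{eq:smooth} has a single term, so PEV returns $x=-12$. We have
\[
M(-12)=\begin{pmatrix}-12&-9\\-11&-10\end{pmatrix},\quad
M(-4)=\begin{pmatrix}-6&-7\\-5&-4\end{pmatrix}.
\]
In $M(-12)$ the action $u_2$ is strictly dominant, so PIM returns $(a_2,u_2)$ and PEV returns $x=-4$. In $M(-4)$ the action $a_1$ is strictly dominant, so PIM returns $(a_1,u_1)$ again. Thus SPI repeats the known cycle of NPI for every $\rho$, and $\nm{v_k-v^*}=4$ in all rounds.

The largest weight is always $1$ here, so the printed definition would give $\epsilon=0$. Yet the policy $\pi$ that plays $a_1$ has $v^\pi(s_1)=-8$ and $v^\pi_\rho(s_1)=-12$. The printed PEV bound therefore fails even for pairs generated by SPI. Under Definition~\ref{def:weight} there is no conflict, since the worst-case action $u_2$ has weight zero in these rounds.

\section{Conclusion}

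This paper derives the guarantees of SPI from the identity \eqref{eq:one}. Comparing two such sums gives the contraction, inspecting one at an extremal state gives the PEV bound, and the ties created by PIM make the smoothing exact. The last fact removes error propagation from the proof of the main guarantee and shows that a convergent run has no smoothing error. Runs that do not converge exist, and they obey an improved asymptotic bound as long as the worst-case actions keep a weight bounded away from zero. The analysis is tabular and assumes exact PIM. Extending it to the gradient-based updates of the actor-critic method in \cite{ren} is left for future work.

\end{document}
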